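# A SHORT PROOF OF THE VARIANCE-DEPENDENT REGRET BOUND FOR BANDITS WITH GENERAL FUNCTION CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the regret bound of Zhao, Zhou, He and Gu for bandits with a general class of bounded reward functions and heteroscedastic noise. Their analysis relies on Freedman's inequality and on a counting proposition of Russo and Van Roy. We give a short, self-contained proof that invokes neither. The confidence sets are validated by applying Markov's inequality to a product of positive quadratics. The rounds of large regret are counted by placing each one on the lightest of $k$ piles. The algorithm, the confidence radii and the failure probability are unchanged, and no constant in the bound increases.

## 1 INTRODUCTION

In a stochastic bandit problem, some observations may be far less noisy than others. A learner who is told the noise variances should then have regret governed by their sum $J$. Zhao et al. (2022) obtained such a guarantee for general reward classes. Their *multi-level learning* algorithm, ML², groups the rounds by variance and runs empirical risk minimization (ERM) within each group. Their main result, Theorem 5.3, is an explicit regret bound of order
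$$\widetilde O\Big(\sqrt{d\,J\log N_\alpha}+\sqrt{R\,d\,T\log N_\alpha}\Big).$$
Here $d$ is the eluder dimension, $N_\alpha$ is a covering number, $R$ is the sub-Gaussian parameter of the noise, and $T$ is the horizon.

In this paper we prove that theorem directly from the definitions. We keep the usual plan of first validating the confidence sets and then counting the rounds of large regret, and we simplify both steps. The contributions are the following.

- **Confidence sets.** The polynomial $1+x+x^2$ is always positive, and its expectation involves only two moments. It therefore yields a supermartingale for the original, unbounded noise. The noise is never truncated or recentered, and the estimation error satisfies a linear inequality.
- **Counting.** One assignment rule splits the rounds of large regret into $k$ independent sequences. The definition of the eluder dimension then bounds their number by $kd$.
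- **Full strength.** We recover the explicit bound for every $T$. Its factor $1+\log T$ improves to $\min\{4,1+\log T\}$.

Table 1: The ingredients of the two proofs.

| Step | Zhao et al. (2022) | This paper |
|---|---|---|
| Concentration | Freedman's inequality (cited), on truncated noise | Markov's inequality |
| Estimation error | Quadratic inequality | Linear inequality |
| Covering | Pass to the cover and back | One Lipschitz estimate |
| Counting | Proposition 3 of Russo & Van Roy (cited) | Lightest-pile rule |
| Summation | Regrets, then widths, then squared widths | Regrets only |

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. Given the played actions $a_1,a_2,\dots$ and a set $S$ of rounds, put $\|g\|_S^2=\sum_{s\in S}g(a_s)^2$. The number $N_\alpha$ is the least size of an $\alpha$-cover of $\mathcal F$ in the sup-norm. The symbol $\widetilde O$ suppresses logarithmic factors except $\log N_\alpha$.

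## 2 RELATED WORK

**Bandits with heteroscedastic noise.** Kirschner & Krause (2018) and Zhou et al. (2021) handled linear rewards by weighted regression. For general classes, Pacchiano (2024), Jia et al. (2024) and Ye et al. (2025) obtained second-order bounds with no separate $\sqrt T$ term. Those bounds concern other algorithms and do not imply the theorem for ML². We know of no proof of that theorem besides the original one.

**Concentration from two moments.** Taking the expectation of a positive quadratic in place of an exponential is an idea of Catoni (2012). Wang & Ramdas (2023) developed its supermartingale form, and Ye et al. (2025) built a bandit algorithm on Catoni's estimator. We use the idea only in the analysis, and the estimator remains ordinary least squares. Bounding $e^x$ by a quadratic at one fixed scale also underlies the short proof of Freedman's inequality by Beygelzimer et al. (2011). That result needs bounded increments, so using it here would still require truncation and recentering. Absorbing the variance term into the squared error is standard; see Russo & Van Roy (2013) and Liang et al. (2015).

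**Counting with the eluder dimension.** Both the use of disjoint independent subsequences and the sorting step of our final summation are due to Russo & Van Roy (2013). Their counting argument compares two claims: a point of large width depends on few disjoint subsequences, and a long sequence contains a point that depends on many. The same two claims appear in Foster & Rakhlin (2023), who center the argument at the true function as we do. They persist in Bakhtiari et al. (2025) and Ben Yahmed et al. (2026). Wang et al. (2020) use a related greedy partition with one extra bucket. Our Lemma 4.2 belongs to this family. Its simplification is to choose the lightest pile, so that the construction never gets stuck and there are no two claims to compare.

## 3 THE MULTI-LEVEL ALGORITHM

### 3.1 Preliminaries

**Function class.** Let $\mathcal F$ be a known class of functions on an action set $\mathcal A$.

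**Definition 3.1** (Eluder dimension, Russo & Van Roy 2013). An action $a$ is *$\gamma$-independent* of $b_1,\dots,b_n$ if some $f,f'\in\mathcal F$ satisfy
$$\textstyle\sum_{i=1}^n(f(b_i)-f'(b_i))^2\le\gamma^2\qquad\text{and}\qquad f(a)-f'(a)>\gamma.$$
The dimension $\dim_E(\mathcal F,\gamma_0)$ is the greatest length of a sequence in which, for one common $\gamma\ge\gamma_0$, each action is $\gamma$-independent of the earlier ones.

We write $d=\dim_E(\mathcal F,1/T)$ and take $d$ and $N_\alpha$ to be finite.

**Assumption 3.2** (Reward class). The functions in $\mathcal F$ take values in $[-1,1]$, and the true reward function $f^*$ is one of them.

**Bandit model.** In round $t\in[T]$ the learner picks $a_t$ from a given set $\mathcal D_t\subseteq\mathcal A$. It then sees $r_t=f^*(a_t)+\epsilon_t$ and a number $\sigma_t$. Let $\mathbb E_t$ denote expectation given $(a_{1:t},\epsilon_{1:t-1})$.

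**Assumption 3.3** (Noise). The number $\sigma_t\in[0,R)$ is determined by $(a_{1:t},\epsilon_{1:t-1})$, and
$$\mathbb E_t\epsilon_t=0,\qquad \mathbb E_t\epsilon_t^2\le\sigma_t^2,\qquad \mathbb E_te^{\lambda\epsilon_t}\le e^{\lambda^2R^2/2}\quad(\lambda\in\mathbb R).$$

Let $a_t^*$ maximize $f^*$ over $\mathcal D_t$, and put
$$\rho_t=f^*(a_t^*)-f^*(a_t)\in[0,2],\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\rho_t,\qquad J=\sum_{t=1}^T\sigma_t^2.$$

### 3.2 ML² with empirical risk minimization

Fix $\delta\in(0,1)$, $\alpha>0$ and $\bar\sigma\in(0,R)$. There are $L=\lceil\log_2(R/\bar\sigma)\rceil$ levels, indexed by $l=0,\dots,L-1$. Define
$$v_l=(2^{l+1}\bar\sigma)^2,\qquad \bar R_t=R\sqrt{2\log(4t^2L/\delta)},\qquad \iota_t=\log(2N_\alpha t^2L/\delta).$$
The confidence radii of Zhao et al. (2022), which are nondecreasing in $t$, are given by
$$\beta_{t,l}^2=4\alpha t(3+\bar R_t)+\Big(\tfrac83\bar R_t+16v_l\Big)\iota_t.\tag{3.1}$$

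**Algorithm 1** (ML² with ERM, Zhao et al. 2022). For $t=1,\dots,T$:

1. For each level $l$, let $\Psi_{t,l}=\{s<t:l_s=l\}$ and compute
$$\hat f_{t,l}\in\operatorname*{argmin}_{f\in\mathcal F}\sum_{s\in\Psi_{t,l}}(f(a_s)-r_s)^2,\qquad \mathcal C_{t,l}=\{f\in\mathcal F:\|f-\hat f_{t,l}\|_{\Psi_{t,l}}\le\beta_{t,l}\}.$$
2. Play an action $a_t\in\mathcal D_t$ that maximizes $U_t(a)=\min_l\sup_{f\in\mathcal C_{t,l}}f(a)$.
3. Observe $r_t$ and $\sigma_t$. Choose a level $l_t$ with $2^{l_t}\bar\sigma\le\max\{\bar\sigma,\sigma_t\}\le2^{l_t+1}\bar\sigma$, breaking ties by a fixed rule.

As in the source, the required minimizers and maximizers are assumed to exist. The level $l_t$ is a function of $\sigma_t$, and
$$\sigma_t^2\le v_{l_t}\le4(\sigma_t^2+\bar\sigma^2).\tag{3.2}$$

**Remark 3.4** (Conventions). We have made four points of the source explicit.

- Levels start at $0$, since otherwise step 3 may have no solution.
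- The condition $\bar\sigma<R$ says that there is at least one level.
- Squared distances are compared with $\beta_{t,l}^2$, as in the source's proofs.
- The bound $|f|\le1$ applies to the whole class. The source's theorem displays it only for $f^*$, but its abstract assumes a uniformly bounded class and its proof uses the bound for every $f$, for example in (F.5). Appendix B shows that a bound on $f^*$ alone is not enough.

## 4 RESULTS FOR BANDITS WITH HETEROSCEDASTIC NOISE

Assumptions 3.2 and 3.3 are in force throughout this section. Complete proofs are in Appendix A.

### 4.1 Validity of the confidence sets

**Theorem 4.1** (Confidence sets). With probability at least $1-2\delta$, we have $f^*\in\mathcal C_{t,l}$ for every $t\in[T]$ and every level $l$.

### 4.2 Regret upper bound for ML² with ERM

The rest of the analysis is deterministic.

**Lemma 4.2** (Rounds of large regret). Suppose that $f^*$ lies in every $\mathcal C_{t,l}$. For each level $l$ and each integer $k\ge1$, at most $kd$ rounds $t\in[T]$ of level $l$ satisfy
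$$\rho_t>\max\big\{1/T,\ 2\beta_{T,l}/\sqrt k\big\}.$$

**Theorem 4.3** (Regret bound). Let $m=\min\{4,1+\log T\}$. With probability at least $1-2\delta$, Algorithm 1 satisfies
$$
\begin{aligned}
\mathrm{Regret}(T)\le{}&1+2\min\{Ld,T\}\\
&+\sqrt{mLd}\,\Big(4T\sqrt{\alpha(3+\bar R_T)}+2\sqrt{\tfrac83\bar R_T\,\iota_T\,T}+16\sqrt{\iota_T\,(J+T\bar\sigma^2)}\Big).
\end{aligned}
$$

**Remark 4.4.** We have $m\le1+\log T$ and $1+2\min\{Ld,T\}\le\sqrt L\,(2\sqrt{dT}+1)$. These two substitutions give Theorem 5.3 of Zhao et al. (2022) term by term, with the free index $t$ in their display read as $T$. For $R>1$, the choice $\alpha=T^{-2}$ and $\bar\sigma=1$ gives the rate in Section 1. Saving the factor $\log T$ needs no new idea: Russo & Van Roy (2013, Lemma 2) sum widths in the same way.

**Remark 4.5.** The new argument also avoids a difficulty in the original one. Inequality (F.6) of the source applies Freedman's inequality to the noise multiplied by the indicator of an event involving all rounds. Such variables need not be martingale differences. The variance bound used there is also random, whereas the quoted inequality requires a constant. Neither issue arises below, because we take expectations before restricting to any event.

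## 5 CONCLUSION AND FUTURE WORK

The regret bound for ML² with ERM follows from Markov's inequality, the pigeonhole principle and the Cauchy–Schwarz inequality. We have not treated the separate result of Zhao et al. (2022) on generalized linear bandits, which uses a different regression subroutine. It would be interesting to see whether the analyses for unknown variances can be shortened in the same way.

## A PROOFS FROM SECTION 4

### A.1 Proof of Theorem 4.1

Since $n!\ge2\cdot3^{n-2}$ for $n\ge2$, we have
$$e^x\le1+x+\tfrac{x^2}2\textstyle\sum_{i\ge0}(|x|/3)^i\le1+x+x^2\qquad\text{for }|x|\le\tfrac32.\tag{A.1}$$
Let $\mathcal G$ be an $\alpha$-cover of $\{f-f^*:f\in\mathcal F\}$ with at most $N_\alpha$ elements. By clipping, we may assume that $|g|\le2$ for all $g\in\mathcal G$.

**Step 1: The good event.** Fix $t$, $l$ and $g\in\mathcal G$. Put $u=\frac43\bar R_t+4v_l$ and
$$x_s=\frac{\epsilon_s\,g(a_s)}u,\qquad y_s=\frac{v_l\,g(a_s)^2}{u^2},\qquad M_{t,l}(g)=\prod_{s\in\Psi_{t,l}}(1+x_s+x_s^2)\,e^{-y_s}.$$
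Every factor is positive. Both $l_s$ and $y_s$ are determined by $(a_{1:s},\epsilon_{1:s-1})$. When $l_s=l$, Assumption 3.3 and (3.2) give
$$\mathbb E_s[1+x_s+x_s^2]\le1+y_s\le e^{y_s}.$$
Conditioning successively on $s=t-1,\dots,1$ shows that $\mathbb E M_{t,l}(g)\le1$. By Markov's inequality and the sub-Gaussian tail bound,
$$\mathbb P\big(M_{t,l}(g)>e^{\iota_t}\big)\le\frac{\delta}{2N_\alpha t^2L},\qquad \mathbb P\big(|\epsilon_t|>\bar R_t\big)\le2e^{-\bar R_t^2/(2R^2)}\le\frac\delta{2t^2}.$$
Since $\sum_t1/(2t^2)<1$, with probability at least $1-2\delta$ we have
$$M_{t,l}(g)\le e^{\iota_t}\quad\text{and}\quad|\epsilon_t|\le\bar R_t\qquad\text{for all }t,\ l\text{ and }g\in\mathcal G.\tag{A.2}$$

**Step 2: The estimation error.** Assume (A.2) and fix $t$ and $l$. All sums below run over $s\in\Psi_{t,l}$. Let $\hat g=\hat f_{t,l}-f^*$ and $Q=\sum_s\hat g(a_s)^2$, and choose $g\in\mathcal G$ with $\|g-\hat g\|_\infty\le\alpha$. Put
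$$c=2v_l/u\le\tfrac12,\qquad \phi_s(z)=2\epsilon_sz-cz^2.$$
Then
$$
\begin{aligned}
(1-c)\,Q&\le\textstyle\sum_s\phi_s(\hat g(a_s))\\
&\le\textstyle\sum_s\phi_s(g(a_s))+2\alpha t(1+\bar R_t)\\
&\le2u\,\iota_t+2\alpha t(1+\bar R_t).
\end{aligned}
$$
The first inequality holds because $\hat f_{t,l}$ has no larger squared loss than $f^*$, which means $Q\le2\sum_s\epsilon_s\hat g(a_s)$. The second holds because $|\phi_s'|\le2\bar R_t+2$ on $[-2,2]$. For the third, note that $\phi_s(g(a_s))=2u(x_s-y_s)$ and $|x_s|\le2\bar R_t/u\le\frac32$. Hence (A.1) and (A.2) give $\sum_s(x_s-y_s)\le\log M_{t,l}(g)\le\iota_t$.

Finally, $1/(1-c)\le1+2c\le2$, and $2u(1+2c)=2u+8v_l=\frac83\bar R_t+16v_l$. Therefore
$$Q\le\Big(\tfrac83\bar R_t+16v_l\Big)\iota_t+4\alpha t(1+\bar R_t)\le\beta_{t,l}^2,$$
that is, $f^*\in\mathcal C_{t,l}$. ∎

### A.2 Proof of Lemma 4.2

Let $\gamma=\max\{1/T,\,2\beta_{T,l}/\sqrt k\}$, and call a round $t$ of level $l$ *costly* if $\rho_t>\gamma$. Since $f^*$ lies in every confidence set, a costly round satisfies
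$$\sup_{f\in\mathcal C_{t,l}}f(a_t)\ge U_t(a_t)\ge U_t(a_t^*)\ge f^*(a_t^*)>f^*(a_t)+\gamma.$$
So there is $f_t\in\mathcal C_{t,l}$ with
$$f_t(a_t)-f^*(a_t)>\gamma\qquad\text{and}\qquad\|f_t-f^*\|_{\Psi_{t,l}}^2\le(2\beta_{t,l})^2\le k\gamma^2,$$
where the second bound is the triangle inequality through $\hat f_{t,l}$.

Start with $k$ empty piles. Take the costly rounds in order of time, and put each round $t$ on a pile $P$ for which $\|f_t-f^*\|_P^2$ is smallest. When $t$ arrives, the piles are $k$ disjoint subsets of $\Psi_{t,l}$, so this smallest value is at most $\gamma^2$. The pair $(f_t,f^*)$ thus shows that $a_t$ is $\gamma$-independent of the actions already on its pile. Since $\gamma\ge1/T$, no pile receives more than $d$ rounds. ∎

### A.3 Proof of Theorem 4.3

Work on the event of Theorem 4.1. If $d=0$, Lemma 4.2 with $k$ large gives $\rho_t\le1/T$ for all $t$, and we are done. Assume $d\ge1$.

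Let level $l$ contain $n_l$ rounds, and list their regrets in decreasing order. The first $\min\{d,n_l\}$ are each at most $2$. For $1\le j\le n_l-d$, apply Lemma 4.2 with $k=\lceil j/d\rceil$. Since $kd<d+j$, the regret in position $d+j$ is at most $1/T+2\beta_{T,l}\sqrt{d/j}$.

For $1\le n\le T$, the sum $\sum_{j\le n}j^{-1/2}$ is at most $2\sqrt n$ by comparison with an integral, and at most $\sqrt{n(1+\log T)}$ by Cauchy–Schwarz. It is therefore at most $\sqrt{mn}$. Hence
$$
\begin{aligned}
\mathrm{Regret}(T)&\le\sum_l\Big(2\min\{d,n_l\}+\frac{n_l}T+2\beta_{T,l}\sqrt{m\,d\,n_l}\Big)\\
&\le1+2\min\{Ld,T\}+2\sqrt{mLd}\,\Big(\sum_{t=1}^T\beta_{T,l_t}^2\Big)^{1/2},
\end{aligned}
$$
where the second inequality is Cauchy–Schwarz over the $L$ levels. By (3.1) and (3.2),
$$\sum_{t=1}^T\beta_{T,l_t}^2\le4\alpha T^2(3+\bar R_T)+\tfrac83\bar R_T\,\iota_T\,T+64\,\iota_T\,(J+T\bar\sigma^2).$$
Bounding the square root of this sum by the sum of the three square roots gives the theorem. ∎

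## B EXAMPLE: BOUNDEDNESS OF $f^*$ ALONE DOES NOT SUFFICE

This example only justifies the last convention in Remark 3.4. It plays no part in the proof.

Let $R$ be a large integer, and take $T=R^2$, $\delta=R^{-3}$, $\alpha=T^{-2}$ and $\bar\sigma=\sigma_t=1$. Every round then has level $0$. On three actions $(b_1,b_2,b_3)$, let $\mathcal F$ consist of
$$f^*=(0,1,0)\qquad\text{and}\qquad f=(R,-1,0).$$
Let $\mathcal D_1=\{b_1\}$ and $\mathcal D_t=\{b_2,b_3\}$ for $t\ge2$. Let $\epsilon_1$ equal each of $\pm R$ with probability $1/(2R^2)$ and equal $0$ otherwise, and let all later noise vanish. Assumption 3.3 holds, $N_\alpha\le2$, $d\le3$, and $\beta_{T,0}^2=O(R\log^{3/2}R)<R^2$.

If $\epsilon_1=R$, then $\hat f_{2,0}=f$ and $\mathcal C_{2,0}=\{f\}$. The algorithm plays $b_3$, on which the two functions agree, so the same happens in every later round. The regret is thus $R^2-1$ with probability at least $1/(2R^2)>2\delta$. The bound in Theorem 5.3 of the source is only $\widetilde O(R^{3/2})$ for these parameters.
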